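# What does a missing observation cost in a maze?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the optimal observability problem, a designer assigns at most $B$ observations to the states of a Markov decision process so that an agent can reach a goal cheaply. We ask how much is lost when the budget $B$ is too small for optimal behaviour. We answer this for planar grid mazes with deterministic unit-cost moves, arbitrary sets of initial and goal cells, and positional randomized strategies. Four observations allow shortest paths. Over mazes with $n$ cells, the worst-case loss factor tends to $2$ for three observations, is $\Theta(n^{2/5})$ for two, and is $\Theta(n)$ for one. The bound for two observations is attained by two explicit action distributions that depend only on $n$. A suitable observation function can be computed in polynomial time.

## 1 Introduction

A partially observable Markov decision process (POMDP) describes an agent that sees only an observation of its current state. Konsta, Lluch Lafuente and Matheja [9] treat the observations as a design choice. Given an MDP and a budget $B$, they search for an observation function with at most $B$ values that keeps the expected accumulated reward, a cost, below a threshold. They note that one observation per action always suffices for optimal behaviour, since an observation can name the action to take. Their experiments on lines, grids and mazes use the smallest budget that preserves optimality.

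To see what happens below that budget, consider a cross of five cells. The goal is in the centre, and the agent starts in a random arm. It can move left, right, up or down, and walking into a wall wastes a step. With four observations it needs one step. With three, two arms share an observation, and every positional deterministic strategy gets stuck in one of them. Tossing a coin in those two arms gives $1.5$ steps on average. Two observations give $2$ steps, and a single observation gives $4$.

In a large maze, a wrong move also carries the agent to another cell, where it may err again. It is then unclear how far the errors accumulate.

**The problem.** The *price of $B$ observations* is the worst ratio, over mazes with at most $n$ cells, between the best expected number of steps with $B$ observations and the best with full observability. As in the positional observability problem (**POP**) of [9], strategies are positional and may randomize. The designer chooses both the observation function and the strategy after seeing the maze.

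**Contributions.** For planar mazes with deterministic unit-cost moves, we prove the following.

1. The price of three observations is at most $2$ and tends to $2$. The price of one observation is $\Theta(n)$, by classical random walk arguments (Section 3).
2. The price of two observations is $\Omega(n^{2/5})$, already for mazes with one goal and sixteen initial cells (Section 4.1).
3. The price of two observations is $O(n^{2/5})$. For mazes without a cycle of length four, which include all tree mazes, it is $O(1)$ (Section 4.2).

The matching bounds in items 2 and 3 are the main result. Every upper bound comes with a polynomial-time construction.

**Related Work.** Konsta et al. [9] study the decidability and complexity of choosing observations. Zvizdenco et al. [12] give much faster solvers for the positional variants. Chatterjee et al. [6] synthesize observations for almost-sure reachability. These works concern solving a given instance. We know of no earlier worst-case bounds on the loss caused by an insufficient budget in mazes. For a *fixed* observation function, Singh et al. [11] showed that positional strategies can gain arbitrarily much from randomization and still be arbitrarily worse than the MDP optimum.

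Our agent is a random walk whose step distribution is selected from a short list. Peres, Popov and Sousi [10] ask how long such a list of mean-zero distributions must be to allow recurrence in free space. In our setting the walls are decisive. Other controlled walks on finite graphs let the controller pick a neighbour occasionally [2] or choose between two random neighbours [8]. Graph exploration with few vertex labels has been studied for agents that have memory or see the neighbouring labels [7,4].

We use two standard techniques: Lyapunov functions, as in [10], and touching a function by parabolas, as in the theory of nonlinear elliptic equations [5].

## 2 Preliminaries

### 2.1 Mazes

We identify the actions $\mathit{Act}=\{\rightarrow,\leftarrow,\uparrow,\downarrow\}$ with the unit vectors of $\mathbb Z^2$.

**Definition 1 (Maze).** A *maze* $M$ consists of a finite connected subgraph of the grid $\mathbb Z^2$ with vertex set $S$, a non-empty set $G\subseteq S$ of goals, and a non-empty set $I\subseteq S\setminus G$ of initial cells. The elements of $S$ are *cells*. A grid edge is *open* if it belongs to the subgraph, and *closed* otherwise.

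Action $\alpha$ takes a cell $z$ to $z\cdot\alpha=z+\alpha$ if the edge between them is open. Otherwise $z\cdot\alpha=z$. Goals have reward $0$, and all other cells have reward $1$. The agent starts uniformly in $I$, so its expected reward is the expected number of steps until it reaches $G$. Under full observability, the minimum $\mathsf{Opt}(M)$ is the average distance from $I$ to $G$.

### 2.2 Observations and Palettes

An observation function with budget $B$ maps $S\setminus G$ to $\{1,\dots,B\}$. As in [9], goals have a separate observation that is not counted. A positional strategy maps each observation to a distribution over $\mathit{Act}$. Let $\mathsf{Opt}_B(M)$ be the infimum of the expected reward over both choices.

It is convenient to choose the distributions first.

**Definition 2 (Palette).** A *palette* $\Lambda$ is a finite set of distributions over $\mathit{Act}$. A *$\Lambda$-strategy* assigns a member of $\Lambda$ to every non-goal cell.

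Thus $\mathsf{Opt}_B(M)$ is the infimum over all $\Lambda$-strategies with $|\Lambda|\le B$. For a distribution $\lambda$ and a function $f\colon S\to\mathbb R$, put
$$L_\lambda f(z)=\sum_{\alpha}\lambda_\alpha\,\bigl(f(z\cdot\alpha)-f(z)\bigr).$$

**Lemma 1.** *Let $\Lambda$ be a palette.*

*(a) Suppose $f\le0$ on $G$ and $L_\lambda f\ge-1$ on $S\setminus G$ for all $\lambda\in\Lambda$. Then every $\Lambda$-strategy needs at least $f(z)$ expected steps from $z$.*

*(b) Suppose every action has positive probability under some member of $\Lambda$. Then some $\Lambda$-strategy has finite expected times $f(z)$ that satisfy $L_\lambda f\ge-1$ on all of $S$, for all $\lambda\in\Lambda$. For rational $\Lambda$, it can be computed in polynomial time.*

*Proof.* (a) Let $Z_t$ be the agent's position. Until $G$ is reached, $f(Z_t)+t$ is a submartingale. If the expected time is finite, optional stopping gives the claim.

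(b) Regard the members of $\Lambda$ as the actions of a new MDP. Choosing among them uniformly reaches $G$ almost surely, and every step has positive cost. Such an MDP has an optimal positional deterministic strategy, computable by linear programming, whose values satisfy $\min_\lambda L_\lambda f=-1$ outside $G$ [3]. On $G$ we have $f=0$, and hence $L_\lambda f\ge0$. ∎

Most of our lower bounds use the following consequence.

**Lemma 2.** *Consider a maze with a single goal $z_0$, a palette $\Lambda$, numbers $H,v>0$, and a function $g\colon S\to\mathbb R_{\ge0}$. Suppose that for all $z\ne z_0$ and $\lambda\in\Lambda$,*
$$\sum_\alpha\lambda_\alpha\bigl(g(z\cdot\alpha)-g(z)\bigr)^2\le v,\qquad\text{and}\qquad L_\lambda g(z)\ge-v/H\ \text{ if } g(z)<H.$$
*Let $\Phi=\max(H-g,0)^2$. Then every $\Lambda$-strategy needs at least $(\Phi(z_0)-\Phi(z))/(3v)$ expected steps from $z$.*

*Proof.* The derivative of $t\mapsto\max(H-t,0)^2$ is $2$-Lipschitz. Hence
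$$L_\lambda\Phi\le-2\max(H-g,0)\,L_\lambda g+v\le3v.$$
Apply Lemma 1(a) to $(\Phi(z_0)-\Phi)/(3v)$. ∎

## 3 The Price of Observability

### 3.1 Problem Statement

**Definition 3 (Price of $B$ Observations).** Let $\rho_B(n)$ be the supremum of $\mathsf{Opt}_B(M)/\mathsf{Opt}(M)$ over all mazes $M$ with at most $n$ cells.

**Theorem 1.** *As $n\to\infty$,*
$$\rho_1(n)=\Theta(n),\qquad\rho_2(n)=\Theta(n^{2/5}),\qquad 2-o(1)\le\rho_3(n)\le2,$$
*and $\rho_B(n)=1$ for $B\ge4$. Observation functions and strategies meeting the upper bounds can be computed in polynomial time.*

The case $B\ge4$ is the observation from [9] recalled in the introduction. We treat $B=1$ and $B=3$ next, and $B=2$ in Section 4.

### 3.2 One and Three Observations

*Proof (of Theorem 1 for $B=1$).* The upper bound is the classical estimate for a random walk crossing an edge [1]. Take the uniform distribution, and let $f$ be as in Lemma 1(b). Consider an open edge $zz'$ with $f(z)>f(z')$. Sum $L_\lambda f\ge-1$ over all cells with value at least $f(z)$. Inner edges cancel, and edges leaving this set contribute negatively. So $f(z)-f(z')\le4n$, and summing along shortest paths gives $\rho_1(n)\le4n$.

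For the lower bound, take the horizontal line $\{-m,\dots,m\}$ with goal $0$ and initial cells $\pm1$. By symmetry, assume $\lambda_\rightarrow\ge\lambda_\leftarrow$. Apply Lemma 2 to the right half with $g(x)=x$, $H=m$ and $v=1$. The expected time from cell $1$ is at least $(2m-1)/3$. ∎

*Proof (of Theorem 1 for $B=3$).* For the upper bound, take the palette consisting of $\rightarrow$, $\uparrow$, and a fair coin between $\leftarrow$ and $\downarrow$. Let $f$ be as in Lemma 1(b).

The first two distributions show that a move right or up decreases $f$ by at most $1$. Equivalently, a move left or down increases $f$ by at most $1$. The coin then shows that a move left or down decreases $f$ by at most $3$. Hence $f(z)$ is at most the weight of any path from $z$ to $G$, where moves right or up weigh $1$ and the others weigh $3$.

The opposite palette exchanges these weights. The average of the two expected rewards is therefore at most $2\,\mathsf{Opt}(M)$.

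For the lower bound, take the fully open square $[-m,m]^2$. The goal is the origin, and the initial cells are its four neighbours $\alpha\in\mathit{Act}$. Fix a $\Lambda$-strategy with $|\Lambda|\le3$, and let $\tau_\alpha$ be its time from $\alpha$. We may assume that every $\mathbb E\tau_\alpha\le8$, since otherwise the average exceeds $2$. Write $d(\lambda)=\sum_\alpha\lambda_\alpha\alpha$ for the *drift* of $\lambda$, and put
$$C=\{\xi\in\mathbb R^2:\langle\xi,d(\lambda)\rangle\ge-1\text{ for all }\lambda\in\Lambda\}.$$

We claim that there are $\xi_\alpha\in C\cap[-8,8]^2$ with $\sum_\alpha\langle\xi_\alpha,\alpha\rangle\ge8$. The set $C$ is an intersection of at most three half-planes and contains $[-1,1]^2$. If it meets the boundary of $[-8,8]^2$, use such a point for one $\alpha$ and $0$ for the others.

Otherwise $C$ is a triangle. A rectangle inside a triangle has at most half its area, and the same holds for a triangle inside a rectangle. So the axis-parallel bounding box of $C$ has area at least $16$. Its width and height sum to at least $8$, which proves the claim.

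Since $\sum_{T<m}\Pr(\tau_\alpha>T)\le8$, some $T<m$ satisfies $(T+1)\Pr(\tau_\alpha>T)\le8/\ln m$. No move is blocked during the first $T$ steps. Stopping the submartingale $\langle\xi_\alpha,Z_t\rangle+t$ at $\min(\tau_\alpha,T)$ gives
$$\langle\xi_\alpha,\alpha\rangle\le\mathbb E\tau_\alpha+8(T+1)\Pr(\tau_\alpha>T)\le\mathbb E\tau_\alpha+64/\ln m.$$
Averaging over $\alpha$ yields $\mathsf{Opt}_3\ge2-64/\ln m$, whereas $\mathsf{Opt}=1$. ∎

## 4 The Price of Two Observations

We first explain the exponent informally. Two drift vectors lie in a common half-plane, so in open space there is a direction in which the agent cannot drift. It must make progress in that direction by bumping into walls.

Suppose the two drifts are nearly opposite and have a small slope $\delta$. A bump into a side wall then gains about $\delta$. A staircase of slope about $\delta$ offers one bump every $1/\delta$ steps, which slows the agent by a factor $\delta^{-2}$. A room with an even shallower floor offers no help, but with $n$ cells it can force diffusion only over a height of about $\sqrt{n\delta}$. The two losses balance at $\delta=n^{-1/5}$.

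### 4.1 Lower Bound

**Theorem 2.** *For every integer $k\ge2$, there is a maze with $O(k^5)$ cells, one goal and sixteen initial cells such that $\mathsf{Opt}=O(k^2)$ and $\mathsf{Opt}_2=\Omega(k^4)$.*

*Construction.* We use two rooms, the *rectangle* and the *staircase*:
$$\{(x,y):0\le y\le k^2,\ -2k^3\le x\le0\},\qquad\{(x,y):0\le y\le k^2,\ -k(y+1)<x\le0\}.$$
All edges inside a room are open. Each room has the initial cell $(0,k^2)$. Its only door leads right from the *exit* $(0,0)$.

Take the eight images of each room under the symmetries of the square. Place them around a square hall of side $O(k^2)$, four along each side, with their doors facing the hall. Connect each door to the hall, and put the goal in the hall. Every initial cell is then at distance $O(k^2)$ from the goal.

For any two distributions, there is a vector $\xi\ne0$ whose inner product with both drifts is non-negative. All eight images of each room are present, so we may assume that $\xi=(-s,1)$ with $0\le s\le1$. That is, both distributions satisfy
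$$\lambda_\uparrow-\lambda_\downarrow\ge s(\lambda_\rightarrow-\lambda_\leftarrow).\tag{1}$$

The function $y-sx$ therefore has non-negative drift away from the walls. On the staircase it needs a correction, which is constructed in Appendix A.1.

**Lemma 3.** *Suppose two distributions satisfy (1) with $0\le s\le1/(2k)$, and at least one has $\lambda_\uparrow>6s$. Then there is a function $g\ge0$ on the staircase such that:*

- *$g(0,0)\le1/2$, and $g\ge k^2$ on the top row;*
- *$g$ changes by at most $1$ along each edge;*
- *for both distributions, $L_\lambda g\ge-3/k^2$ at all cells below the top row other than the exit.*

*Proof (of Theorem 2).* It suffices to find one room in which reaching the exit takes $\Omega(k^4)$ expected steps. We regard that room as a maze whose goal is the exit.

In the rectangle, let $g=y-sx$. Away from the top row and the left wall, only the moves $\rightarrow$ and $\downarrow$ can be blocked. Neither would increase $g$, so (1) gives $L_\lambda g\ge0$ there.

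*Case 1: $s\ge1/(2k)$.* In the rectangle, $g\ge k^2$ on the top row and the left wall. Lemma 2 with $H=k^2$ and $v=1$ gives at least $k^4/3$ steps.

*Case 2: $s<1/(2k)$, and both distributions have $\lambda_\uparrow\le6s$.* By (1), both have $\lambda_\downarrow\le7s$. If $s\le k^{-2}$, the required $k^2$ downward moves take at least $k^4/7$ expected steps. Otherwise, apply Lemma 2 to the rectangle with $H=2sk^3\le k^2$ and $v=14s$. This gives at least $4sk^6/42\ge k^4/11$ steps.

*Case 3: $s<1/(2k)$, and some distribution has $\lambda_\uparrow>6s$.* Apply Lemma 2 to the staircase, with the function from Lemma 3, $H=k^2$ and $v=3$. This gives at least $(k^2-1/2)^2/9$ steps. ∎

### 4.2 Upper Bound

Let $h$ be a multiple of $16$ that exceeds a sufficiently large absolute constant. Put
$$\delta=1/h,\qquad b=10^{-4}\delta^2,\qquad a=1+\delta-b.$$
The palette $\Lambda_h=\{\nu,\mu\}$ has probabilities proportional to the following weights.

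| | $\rightarrow$ | $\leftarrow$ | $\uparrow$ | $\downarrow$ |
|---|---|---|---|---|
| $\nu$ | $2$ | $1$ | $\delta$ | $0$ |
| $\mu$ | $0$ | $1$ | $1$ | $a$ |

For $b=0$ the two drifts would point in opposite directions. The bias $b$ lets the agent climb slowly in open space, while descending relies on the walls.

**Theorem 3.** *Every maze with at most $h^5$ cells has a $\Lambda_h$-strategy that reaches $G$ from each cell $z$ in $O(h^2)\cdot\mathrm{dist}(z,G)$ expected steps. The strategy can be computed in polynomial time.*

Taking $k$ and $h$ of order $n^{1/5}$ in Theorems 2 and 3 completes the proof of Theorem 1.

**Gradient Inequalities.** Take the strategy from Lemma 1(b), and let $f$ be one quarter of its expected time. We bound the change of $f$ along every open edge. Define
$$p(x,y)=f(x+1,y)-f(x,y),\qquad q(x,y)=f(x,y+1)-f(x,y)$$
if the edge in question is open, and let the value be $0$ otherwise. Thus $p$ and $q$ are finitely supported functions on $\mathbb Z^2$.

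Both rows of weights sum to at most $4$, so Lemma 1(b) gives
$$2p(x,y)-p(x-1,y)+\delta\,q(x,y)\ge-1,\tag{2}$$
$$-p(x-1,y)+q(x,y)-a\,q(x,y-1)\ge-1.\tag{3}$$
These inequalities hold at *every* point of $\mathbb Z^2$, because the left-hand sides vanish outside $S$. We can therefore iterate them through walls. Iterating (2) to the left gives
$$p(x-1,y)\ge-1-\delta\sum_{i\ge1}2^{-i}q(x-i,y).\tag{4}$$

Let $X$ be a random variable that equals $0$ with probability $1/(1+\delta)$, and equals $i\ge1$ with probability $\delta2^{-i}/(1+\delta)$. Let $X_t$ be the sum of $t$ independent copies. Then $\mathbb EX_t\le2\delta t$ and $\operatorname{Var}X_t\le6\delta t$. From (3) and (4),
$$a\,q(x,y-1)\le(1+\delta)\,\mathbb E\,q(x-X,y)+2.$$
Add $2a/b$ to both sides and iterate. With $\theta=(1+\delta)/a\in[1+b/2,\,1+b]$, we obtain
$$q(x,y)+2/b\ \le\ \theta^t\,\mathbb E\bigl[q(x-X_t,y+t)+2/b\bigr].\tag{5}$$

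**Moving Down.** A large value of $q$ marks an edge that is expensive to descend. We show that one such edge forces the maze to be large. Call $(x_0,y_0)$ a *record* if it maximizes $q$ over the quadrant $\{x\le x_0,\ y\ge y_0\}$. Put $w=h^2/128$, an even integer.

**Lemma 4.** *Let $(x_0,y_0)$ be a record with $K=q(x_0,y_0)\ge1/b$. Then*
$$q(x,y_0+h)\ge(1-\delta/10)K\qquad\text{for all }x_0-w\le x\le x_0.$$
*Moreover, the maze contains a cycle of length four.*

The proof is in Appendix A.2.

**Lemma 5.** *If the maze has at most $h^5$ cells, then $q\le4/b$ everywhere.*

*Proof.* Suppose $K=\max q>4/b$, and let $(x_0,y_0)$ attain the maximum. For $i=0,\dots,h-1$, apply Lemma 4 to the record $(x_i,y_i)$. Then let $(x_{i+1},y_{i+1})$ maximize $q$ over $\{x\le x_i-w,\ y\ge y_i+h\}$. This point is again a record.

Each round loses a factor of at most $1-\delta/10$, and $(1-\delta/10)^h\ge0.9$. So Lemma 4 applies in every round. We obtain $h$ disjoint intervals $J_i=(x_i-w,x_i]$ such that $q(x,y_i+h)\ge0.9K$ for all $x\in J_i$.

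Fix $i$ and $1\le t\le1/(10b)=1000h^2$. Then $\theta^{-t}\ge1-bt\ge0.9$. For $x\in J_i$, inequality (5) gives
$$\mathbb E\,q(x-X_t,\,y_i+h+t)\ge0.81K-0.2/b\ge\tfrac34K.$$
Since $q\le K$, and $q=0$ outside $S$, the point $(x-X_t,\,y_i+h+t)$ is a cell with probability at least $3/4$.

Also $\mathbb EX_t\le2000h$, so $X_t\le w/2$ with probability at least $3/4$ when $h$ is large. Hence, for each $x$ in the right half of $J_i$, that point is a cell with first coordinate in $J_i$ with probability at least $1/2$. For a fixed value of $X_t$, different $x$ give different points. So $J_i\times\{y_i+h+t\}$ contains at least $w/4$ cells.

Summing over $i$ and $t$ gives at least $h\cdot1000h^2\cdot h^2/512>h^5$ cells, a contradiction. ∎

**Moving Up.** Once descending is cheap, the bias $b$ makes climbing cheap as well.

**Lemma 6.** *In any maze, if $q\le4/b$ everywhere, then $q\ge-100/b$ everywhere.*

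The proof is in Appendix A.3. It spreads a very negative value of $q$ over a row of length $\Omega(h)$, and then uses (5) to find an even more negative value.

*Proof (of Theorem 3).* Lemmas 5 and 6 give $|q|\le100/b$. Inequality (4) then bounds $p$ from below, and (3) bounds it from above. So $|p|$ and $|q|$ are $O(1/b)=O(h^2)$. Sum along a shortest path from $z$ to $G$, where $f=0$. ∎

**Corollary 1.** *There are a fixed palette of two distributions and an absolute constant $C$ with the following property. In every maze without a cycle of length four, some strategy over this palette needs at most $C\cdot\mathrm{dist}(z,G)$ expected steps from each cell $z$.*

*Proof.* Fix any admissible $h$. A global maximum of $q$ is a record, so the last statement of Lemma 4 gives $q<1/b$. Conclude with Lemma 6 as above. ∎

## 5 Conclusion and Future Work

For positional randomized strategies in planar mazes, giving up the fourth observation costs at most a factor of two. With only two observations, the worst-case factor is $\Theta(n^{2/5})$. The palettes are explicit, so on these mazes the optimization version of **POP** can be approximated within the same factors by solving at most two ordinary MDPs. The constants in Section 4.2 are large, and we have not tried to optimize them.

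Theorem 2 uses sixteen initial cells. We do not determine the exponent when there is only one initial cell, or when all non-goal cells are initial. Higher dimensions and the location sensors of [9] also remain open.

## A Appendix

### A.1 Proof of Lemma 3

Name the distributions $\lambda$ and $\lambda'$ so that $\lambda'_\uparrow>6s$. We adapt $g$ to $\lambda$.

*The correction.* Let $r=\lambda_\leftarrow/\lambda_\rightarrow$ if $\lambda_\rightarrow>\lambda_\leftarrow$, and $r=1$ otherwise. Put
$$\eta=\lambda_\rightarrow(1-r),\qquad m=r+r^2+\dots+r^k.$$
Then $m\le k$ and $\eta m\le1$. By (1), $\lambda_\uparrow\ge s\eta$. For $-1\le t<k$, define
$$c_t=\frac{2sm(t+1)}{k(k+1)},\qquad e_t=s(1-r^{t+1})+c_t.$$
The sequence $e_t$ is non-decreasing, with $e_{-1}=0$, $e_t\le3s$ and $\sum_{t=0}^{k-1}e_t=sk$. Hence $\psi(t)=\sum_{i=0}^{t-1}(s-e_i)$ is concave and vanishes at $0$ and $k$. Since $s-e_i\le sr^{i+1}$, we get
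$$0\le\psi(t)\le sm\le1/2.$$

Call the leftmost $k$ cells of each row its *tread*, and number them $t=0,\dots,k-1$ from the left. Let $g=y-sx+\psi(t)$ on tread cells, and $g=y-sx$ elsewhere. The first two properties in the lemma follow directly.

*Cells off the treads.* Below the top row, only $\rightarrow$ can be blocked at such a cell. All neighbours have $g\ge y-sx$. So (1) gives a non-negative drift for both distributions.

*Tread cells.* At a tread cell below the top row, other than the exit,
$$L_\lambda g=\lambda_\uparrow(1-\psi(t))-\lambda_\rightarrow e_t+\lambda_\leftarrow e_{t-1}.$$
The same formula for $\lambda'$ gives $L_{\lambda'}g\ge6s/2-3s=0$.

For $\lambda$, note that $\lambda_\leftarrow\ge r\lambda_\rightarrow$. Therefore
$$\lambda_\rightarrow e_t-\lambda_\leftarrow e_{t-1}\ \le\ s\eta+r\lambda_\rightarrow(c_t-c_{t-1})+\eta c_t\ \le\ s\eta+\frac{4s}k.$$
Using $\lambda_\uparrow\ge s\eta$ and $\eta\psi(t)\le s$, we conclude that
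$$L_\lambda g\ge-s\eta\psi(t)-\frac{4s}k\ge-s^2-\frac{4s}k\ge-\frac3{k^2}.\qquad∎$$

### A.2 Proof of Lemma 4

*Normalization.* Translate the record to the origin. Define
$$Q=1-\frac qK,\qquad P=\frac pK+\delta+b,\qquad g(x,y)=\frac{f(x,y)-f(0,0)}K-y+(\delta+b)x.$$
Along an open edge, moving right increases $g$ by the edge's value of $P$, and moving down increases $g$ by its value of $Q$. A closed vertical edge has $Q=1$, and a closed horizontal edge has $P=\delta+b$.

On the quadrant $\{x\le0,\ y\ge0\}$ we have $Q\ge0$, because the origin is a record. We also have $P\ge0$ there, by (4) and $1/K\le b$. Inequalities (2) and (3) imply
$$2P(x,y)\ge P(x-1,y)+\delta\,Q(x,y),\tag{6}$$
$$a\,Q(x,y-1)\ge Q(x,y)+P(x-1,y)-3b.\tag{7}$$
Since $a^h<3$, iterating (7) gives
$$Q(x,y')\le3Q(x,y)+9bh\qquad(x\le0,\ \ 0\le y\le y'\le h).\tag{8}$$
Recall that $bh=10^{-4}\delta$. As $Q(0,0)=0$, we get $Q(0,y)\le9bh<1$ for $0\le y\le h$. These edges are therefore open, and
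$$g(0,h/2)\ge-9bh^2.\tag{9}$$

For $y=1,2$, inequality (7) gives $P(-1,y)\le21bh<\delta/2$. Then (6) gives $Q(-1,1)<1$. So all four edges of the unit square with lower left corner $(-1,1)$ are open. This proves the last statement of the lemma.

*Floor cells.* Let $R$ be the set of cells from which the origin can be reached by moving right and down along open edges. Then $R$ lies in the quadrant, and $g\le0$ on $R$. Moving left or up along an open edge never leaves $R$. Call $z\in R$ a *floor cell* if no open edge leads down from $z$ to a cell of $R$.

**Claim.** *Every floor cell $(x,y)$ with $y\le h$ satisfies $g(x,y)\le-(y-1)\delta/40$.*

Starting at this cell, move right from floor cells and down from all other cells, until the origin is reached. This path stays in $R$, and $g$ never decreases along it.

Consider a maximal downward run, from $(x',y')$ to $(x',y'-j)$. It is entered from the floor cell $(x'-1,y')$. The edges leading up and right from $(x'-1,y'-1)$ cannot both be open, since then $(x'-1,y')$ would not be a floor cell. Whichever is closed, we get
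$$P(x'-1,y'-1)\ge\delta/2,$$
using (6) if it is the vertical one. There are two cases.

- If $j\ge2$, then (7) gives $Q(x',y'-2)\ge\delta/5$. By (8), every edge of the run except the first has $Q\ge\delta/20$. The run thus increases $g$ by at least $j\delta/40$.
- If $j=1$ and the run does not end at the origin, the next move goes right. By (6), it increases $g$ by $P(x',y'-1)\ge\delta/4$.

The lengths of the runs sum to $y$, and at most one run of length one is left uncounted. Since $g(0,0)=0$, the claim follows.

*Touching by a parabola.* Put $A=300b$ and
$$F(x,y)=g(x,y)-A(y-h/2)^2.$$
Call $z\in R$ a *peak* if no open vertical edge leads from $z$ to a cell of $R$ with larger $F$. From any cell of $R$, repeatedly taking such edges reaches a peak in the same column without decreasing $F$.

Let $(x,y)$ be a peak with $F(x,y)\ge-Ah^2/16$. Since $g\le0$ on $R$, we have $h/4\le y\le3h/4$. Moreover, $g(x,y)\ge-Ah^2/16>-1/200$. By the claim, floor cells at these heights have $g\le-1/200$. So $(x,y)$ is not a floor cell.

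Let $D=A(h-2y+1)$, so that $|D|\le Ah<1$. Comparing $F(x,y)$ with its vertical neighbours gives
$$Q(x,y-1)\le D,\qquad Q(x,y)\ge D-2A.$$
The second inequality also holds if the upper edge is closed, since then $Q(x,y)=1$. By (8) and (7), respectively,
$$Q(x,h)\le3Ah+9bh\le\delta/10,\tag{10}$$
$$P(x-1,y)\le(a-1)D+2A+3b\le4A<\delta.$$
The edge to the left of $(x,y)$ is therefore open. Thus $(x-1,y)\in R$, and column $x-1$ contains a peak with value at least $F(x,y)-4A$.

By (9), column $0$ contains a peak with value at least $-9bh^2$. Since
$$9bh^2+4Aw=\Bigl(\frac3{100}+\frac1{32}\Bigr)Ah^2\le\frac{Ah^2}{16},$$
the argument applies successively to the columns $0,-1,\dots,-w$. So (10) holds in each of them, which is the assertion of the lemma. ∎

### A.3 Proof of Lemma 6

*Normalization.* Suppose $K=\max(-q)>100/b$. Put $u=-q/K$ and $\hat p=p/K$, and translate so that $u(0,0)=1$. We have $-1/25\le u\le1$ and $1/K\le\delta/100$. By (4), $\hat p\ge-\delta/20$ everywhere. Hence (2) gives
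$$u(x,y)\ge1/4\ \Longrightarrow\ \hat p(x,y)>1/K.\tag{11}$$
Inequality (3) reads
$$a\,u(x,y-1)\ge u(x,y)+\hat p(x-1,y)-1/K.\tag{12}$$
Since $au\le u+\delta$, it follows that
$$u(x,y-1)\ge u(x,y)-2\delta.\tag{13}$$

*Open squares.* Call the unit square with lower left corner $(x,y)$ *open* if its four edges are open. Computing $f(x+1,y+1)-f(x,y)$ along its two sides then gives
$$u(x+1,y)=u(x,y)+\hat p(x,y)-\hat p(x,y+1).$$
Adding (12) at the point $(x+1,y+1)$ yields
$$2u(x+1,y)\ge u(x,y)+u(x+1,y+1)-2\delta.\tag{14}$$

**Claim.** *If $u(x,y)$, $u(x,y+1)$ and $u(x,y+2)$ are all at least $1/4$, then the square at $(x,y)$ is open.*

The three vertical edges are open because their values are non-zero. By (11), so are the edges leading right from $(x,y)$, $(x,y+1)$ and $(x,y+2)$.

Suppose the right edge of the square is closed, so that $u(x+1,y)=0$. Then (11) and (12) give $u(x+1,y+1)<0$. That edge is therefore open, and so is the square at $(x,y+1)$. But now (14) gives
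$$2u(x+1,y+1)\ge\tfrac14-\tfrac1{25}-2\delta>0.$$
This contradiction proves the claim.

*Spreading over a row.* Write $E(x,t)=1-u(x,-t)$. We show by induction on $x$ that
$$E(x,t)\le2\delta t+\tfrac12\,(2/3)^{t-5x}\qquad(0\le5x\le t\le h/8).\tag{15}$$
For $x=0$, this follows from (13).

Assume (15) for $x$. Then $u(x,-t)\ge1/4$ throughout its range. By the claim and (14),
$$E(x+1,t)\le\tfrac12E(x,t)+\tfrac12E(x+1,t-1)+\delta\qquad(5x+2\le t\le h/8).$$
Starting from the trivial bound $E(x+1,5x+1)\le2$, induction on $t$ gives
$$E(x+1,t)\le2\delta t+3\,(2/3)^{t-5x}\qquad(5x+1\le t\le h/8).$$
Since $3(2/3)^5<1/2$, this proves (15) for $x+1$. In particular,
$$u(x,-h/8)\ge1/4\qquad\text{for all }0\le x\le h/40.$$

*Amplification.* Let $t=40/b$. Then $\theta^t\ge1+bt/2=21$ and $\operatorname{Var}X_t=O(h)$. Let $x$ be an integer nearest to $\mathbb EX_t+h/80$. For large $h$, Chebyshev's inequality shows that $0\le x-X_t\le h/40$ with probability at least $1/2$. Hence
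$$\mathbb E\,u(x-X_t,-h/8)\ge\tfrac12\bigl(\tfrac14-\tfrac1{25}\bigr)=0.105.$$
Divide (5) by $-K$ and use $2/(bK)\le0.02$. We obtain
$$u(x,-h/8-t)\ge21\,(0.105-0.02)>1,$$
which contradicts $u\le1$. ∎
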